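# The Quadratic Penalty Error in Deconvolution and Poisson Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating minimization algorithm of Zhang, Ng and Bai minimizes a quadratic penalty approximation of the Kullback-Leibler total variation model. We ask how far its minimizers are from those of the model, and whether it matters that photon counts are integers. When the three penalty parameters are fixed multiples of $\beta\to\infty$, we prove that for each fixed problem the distance is either $O(1/\beta)$ or of exact order $\beta^{-2^d/(2^{d+1}-1)}$ for an integer $d\ge1$. For an invertible blur, the first alternative holds for almost all positive real data. Poisson data behave differently. For independent counts on $n$ pixels, with means in a fixed compact subset of $(0,\infty)$, the integer $d$ is at least a constant times $\log n$ with probability tending to one, so the exponent tends to $1/2$. We prove this for denoising with any background and every regularization parameter $\alpha>4$. We also prove it for deconvolution with zero background, any positive rational kernel on a rectangle, and every sufficiently large $\alpha$. For denoising with large $\alpha$, the order $\log n$ is sharp.

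**Keywords** Poisson noise · Quadratic penalty · Total variation · Facial reduction · Convergence rate

**Mathematics Subject Classification** 65F22 · 68U10 · 90C25 · 90C31

## 1 Introduction

Photon counting devices in astronomy, microscopy and emission tomography record data of the form
$$g=\mathrm{Poisson}(Af+c\mathbf e),\tag{1.1}$$
where $f\in\mathbb R^n$ is the image, $A$ is a blurring matrix, $c\ge0$ is the background, and $\mathbf e$ is the vector of ones. Combining the Poisson likelihood with the isotropic total variation (TV) [7, 10] leads to the model
$$\min_f\ F(f):=\alpha\varphi(Af+c\mathbf e)+\delta_{\mathbb R^n_+}(f)+\sum_i\|D_if\|,\qquad \varphi(u):=\sum_i(u_i-g_i\log u_i).\tag{1.2}$$
Here $\alpha>0$, $\delta_{\mathbb R^n_+}$ is the indicator function of the nonnegative orthant, and $D_if\in\mathbb R^2$ is the discrete gradient at pixel $i$.

Extending an approach used for Gaussian noise [14], Zhang, Ng and Bai [15] apply alternating minimization to
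$$\begin{aligned}\mathcal Q(u,z,w,f):={}&\alpha\varphi(u)+\delta_{\mathbb R^n_+}(z)+\sum_i\|w_i\|\\&+\beta_1\|u-Af-c\mathbf e\|^2+\beta_2\|w-Df\|^2+\beta_3\|z-f\|^2.\end{aligned}\tag{1.3}$$
Their convergence analysis concerns fixed penalty parameters. They regard (1.3) as a substitute for (1.2) when the parameters are large, but do not estimate the error.

Some general information about such errors is available. Eliminating $w$ gives the Huber smoothing of TV, which is a Tikhonov regularization of the dual problem [3]. This smoothing changes the objective by $O(1/\beta)$ [9], which gives an error $O(\beta^{-1/2})$ under quadratic growth. The dual constraints are discs. Wang and Pang [13] proved Hölder error bounds with exponents $2^{-d}$ for convex quadratic constraints, and Sturm [12] related such exponents to facial reduction [1] in semidefinite programming. Lindstrom et al. [8] studied the optimality of conic error bounds. Sremac et al. [11] showed that a large singularity degree forces slow convergence of certain central paths. These results do not give the order of the error in (1.3) for a given image, nor say which orders arise from the observation model (1.1).

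In this paper, we address both questions. We put $\beta_j=\omega_j\beta$ with fixed $\omega_j>0$; the experiments in [15] also keep the ratios fixed. To each problem we attach an integer $d\ge0$, called its *depth*. The distance from the minimizers of (1.3) to the solution set of (1.2) is $O(\beta^{-\theta_d})$, where
$$\theta_d:=\frac{2^d}{2^{d+1}-1}\in\Big\{1,\frac23,\frac47,\frac8{15},\dots\Big\},$$
and this order is exact when $d\ge1$. Zero counts, singular blurs and nonunique solutions are allowed.

For an invertible blur, almost all positive real data have depth zero. One might therefore dismiss the fractional orders as exceptional. Our main result is that for large Poisson images they are the rule. If the means stay bounded away from $0$ and $\infty$, then with high probability the depth is at least of order $\log n$ in each of the following settings.

- **(A)** $A=I$, $c\ge0$ and $\alpha>4$.
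- **(B)** $A$ is the convolution with a fixed kernel whose entries are positive rational numbers on a rectangle and sum to one, $c=0$, and $\alpha>\alpha_0$, where $\alpha_0\ge4$ depends only on the kernel.

The $9\times9$ average blur of [15] is such a kernel. No arithmetic condition is imposed on $\alpha$, so perturbing $\alpha$ does not remove the effect. It is caused by ties between sums of counts.

Sect. 2 fixes the notation and recalls three known results. The depth is introduced in Sect. 3, and the order of the penalty error is determined in Sect. 4. Poisson data are treated in Sect. 5. Sect. 6 contains concluding remarks.

## 2 Preliminaries

Images are defined on the periodic $N\times N$ grid, with $n=N^2$. The *stencil* of a pixel $i=(x,y)$ is $\{(x,y),(x+1,y),(x,y+1)\}$, and
$$D_if:=(f_{(x+1,y)}-f_i,\ f_{(x,y+1)}-f_i).$$
A *field* $p$ assigns a vector $p_i\in\mathbb R^2$ to each pixel. Its two entries belong to the horizontal and the vertical edge of the stencil. If all $\|p_i\|\le1$, then $|(D^Tp)_i|\le4$. On a set of pixels spanned by a tree of such edges, every function with zero sum equals $D^Tp$ for a field $p$ supported on the tree.

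Throughout, $(Af)_i=\sum_{j\in V}a_jf_{i-j}$ with $a_j>0$ and $\sum_j a_j=1$, and $g\in\mathbb R^n_+$. If $g_i=0$, the $i$th term of $\varphi$ is $u_i$ for $u_i\ge0$ and $+\infty$ otherwise. We write $\mathrm{ri}$ for the relative interior and $1_P$ for the characteristic vector of a set $P$. The symbol $\lesssim$ hides constants that depend on the problem and on the $\omega_j$, but not on $\beta$.

**Proposition 2.1** (Hoffman [4]) *For a consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest constraint violation.*

**Proposition 2.2** (Drusvyatskiy and Lewis [2, Theorem 3.3]) *For a convex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the union of the relative boundaries of the sets $\partial\psi(f)$, $f\in\mathbb R^n$, is Lebesgue null.*

**Proposition 2.3** (Kesten [6]) *In independent site percolation on the triangular lattice with fixed density less than $1/2$, the probability that the cluster of a given site has at least $t$ sites decays exponentially in $t$.*

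## 3 The Depth of a Restoration Problem

Put $v:=(u,z,w)$, $Hf:=(Af,f,Df)$, $b:=(c\mathbf e,0,0)$, and
$$\Psi(v):=\alpha\varphi(u)+\delta_{\mathbb R^n_+}(z)+\sum_i\|w_i\|,\qquad W:=\mathrm{diag}(\omega_1^{-1}I,\omega_3^{-1}I,\omega_2^{-1}I).$$
With $\varepsilon:=1/(2\beta)$ and $\|v\|_W^2:=\langle Wv,v\rangle$, we have
$$F(f)=\Psi(Hf+b),\qquad \mathcal Q(v,f)=\Psi(v)+\tfrac1{2\varepsilon}\|Hf+b-v\|^2_{W^{-1}}.$$
Both functions attain their minima, because $u$ and $w$ are bounded on sublevel sets of $\Psi$ and $\mathrm{Ker}\,A\cap\mathrm{Ker}\,D=\{0\}$.

Let $X^*$ be the solution set of (1.2). Choose $f^*\in\mathrm{ri}\,X^*$, and set $v^*:=Hf^*+b$ and $\mathcal C:=\partial\Psi(v^*)$. For $\lambda\in\mathcal C$, the function $\langle\lambda,H(f-f^*)\rangle$ is nonpositive on $X^*$. Since $f^*$ is relatively interior, it vanishes there. Hence
$$\mathcal C\subset\partial\Psi(Hf+b)\quad\text{for all }f\in X^*.\tag{3.1}$$
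In particular, $\mathcal C$ does not depend on the choice of $f^*$.

The function $\Psi$ is a sum over the blocks $u_i,z_i,w_i$, so $\mathcal C$ is a product. Its nontrivial factors are:

- $(-\infty,\alpha]$ for $u_i$, when $g_i=u_i^*=0$;
- $(-\infty,0]$ for $z_i$, when $f_i^*=0$;
- the closed unit disc for $w_i$, when $D_if^*=0$, in which case we call $i$ *flat*.

Every other block function is smooth near $v^*$, and its factor is a point.

Since $H\mathbf e+b$ is interior to the domain of $\Psi$, the dual solution set
$$Y:=\{\lambda=(q,s,p)\in\mathcal C:\ H^T\lambda=A^Tq+s+D^Tp=0\}$$
is nonempty. Let $\hat\lambda=(\hat q,\hat s,\hat p)$ be its element of least $W$-norm, and put $\ell(h):=-\langle W\hat\lambda,h\rangle$. Then $\ell(\lambda-\hat\lambda)\le0$ for $\lambda\in Y$.

Let $S$ be the set of flat pixels with $\|\hat p_i\|=1$. For a dual vector $h$, we write $h_i\in\mathbb R^2$ for its component in the block $w_i$. The tangent cone $T$ of $\mathcal C$ at $\hat\lambda$ is polyhedral, and its conditions in the disc factors are $\langle\hat p_i,h_i\rangle\le0$ for $i\in S$. Moreover,
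$$\hat\lambda+h\in\mathcal C\ \Longrightarrow\ h\in T\ \text{ and }\ \|h_i\|^2\le-2\langle\hat p_i,h_i\rangle\quad(i\in S).\tag{3.2}$$
The following recursion is a form of facial reduction [1, 13], with a stopping rule given by $\ell$.

**Definition 3.1** Let $S_0:=\emptyset$, and for $j\ge1$ let
$$\begin{aligned}K_j&:=\{h\in T:\ H^Th=0,\ h_i=0\text{ for all }i\in S_{j-1}\},\\ S_j&:=\{i\in S:\ \langle\hat p_i,h_i\rangle=0\text{ for all }h\in K_j\}.\end{aligned}$$
The *depth* is the least $d\ge0$ such that $\ell\le0$ on $K_{d+1}$.

The sets $S_j$ increase and the polyhedral cones $K_j$ decrease. If $h\in\mathrm{ri}\,K_j$, then $\langle\hat p_i,h_i\rangle<0$ for all $i\in S\setminus S_j$.

**Lemma 3.1** *(a) If some $(q,s,p)\in Y$ has $\|p_i\|<1$, then $i$ belongs to no $S_j$. (b) If $S_j=S_{j-1}$, then $d<j$. In particular, $d\le n$.*

*Proof* (a) Let $\hat\lambda+h\in Y$. By (3.2) and induction, $h\in K_j$ and $h_i=0$ for $i\in S_j$, for every $j$. Thus $\|p_i\|=1$ on $S_j$.

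(b) Let $h\in\mathrm{ri}\,K_j$. At each $i\in S$, either $h_i=0$ or $\langle\hat p_i,h_i\rangle<0$. Hence $\hat\lambda+th\in Y$ for small $t>0$, and so $\ell(h)\le0$. By continuity, $\ell\le0$ on $K_j$. □

The next two lemmas measure how much the dual norm can be reduced by violating $H^T\lambda=0$ slightly.

**Lemma 3.2** *If $\lambda\in\mathcal C$ and $\|H^T\lambda\|\le t\le1$, then $\ell(\lambda-\hat\lambda)\lesssim t^{2^{-d}}$.*

*Proof* Put $h:=\lambda-\hat\lambda\in T$. Proposition 2.1 gives $\mathrm{dist}(h,K_1)\lesssim t$. Suppose that $\mathrm{dist}(h,K_j)\lesssim t^{2^{1-j}}$. For $i\in S_j$ we then have $|\langle\hat p_i,h_i\rangle|\lesssim t^{2^{1-j}}$, so $\|h_i\|\lesssim t^{2^{-j}}$ by (3.2). Proposition 2.1 now gives $\mathrm{dist}(h,K_{j+1})\lesssim t^{2^{-j}}$. The claim follows because $\ell\le0$ on $K_{d+1}$. □

**Lemma 3.3** *If $d\ge1$, there are $c_1>0$ and points $\lambda(t)\in\mathcal C$, defined for small $t>0$, such that*
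$$\|H^T\lambda(t)\|\lesssim t^{2^d},\qquad \|\lambda(t)\|_W^2\le\|\hat\lambda\|_W^2-c_1t.$$

*Proof* Choose $h^j\in\mathrm{ri}\,K_j$ for $1\le j\le d$, with $\ell(h^d)>0$. Define $h^0\in T$ by $h^0_i:=-\hat p_i$ for $i\in S$, with all other blocks zero. There is $c_0>0$ such that $\langle\hat p_i,h^j_i\rangle\le-c_0$ whenever $0\le j\le d$ and $i\in S\setminus S_j$. Let $C_0:=\sum_j\|h^j\|$ and $E:=C_0^2/(2c_0)$. For $0<t\le1/E$, put
$$t_d:=t,\qquad t_{j-1}:=Et_j^2,\qquad h:=\sum_{j=0}^dt_jh^j,\qquad\lambda(t):=\hat\lambda+h.$$
Note that $t_0\le\dots\le t_d$.

Fix $i\in S$, and let $j\le d$ be the largest index with $i\notin S_j$. Then $\langle\hat p_i,h_i\rangle\le-c_0t_j$. If $j<d$, then $h_i^l=0$ for $l\ge j+2$, so $\|h_i\|^2\le C_0^2t_{j+1}^2=2c_0t_j$. If $j=d$, then $\|h_i\|^2\le C_0^2t^2\le2c_0t_d$. In both cases $\|\hat p_i+h_i\|\le1$. The other constraints of $\mathcal C$ hold for small $t$, since $h\in T$.

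Finally, $H^T\lambda(t)=t_0H^Th^0$ with $t_0=E^{2^d-1}t^{2^d}$, and $\|\lambda(t)\|_W^2=\|\hat\lambda\|_W^2-2t\ell(h^d)+O(t^2)$. □

## 4 Convergence Analysis

The set $Z:=\{v:\hat\lambda\in\partial\Psi(v)\}$ is a product of points and half-lines. By (3.1) and $H^T\hat\lambda=0$, we have $X^*=\{f:Hf+b\in Z\}$. Proposition 2.1 therefore yields
$$\mathrm{dist}(f,X^*)\lesssim\mathrm{dist}(Hf+b,Z).\tag{4.1}$$
This use of polyhedrality is standard in the theory of error bounds; see [16].

**Lemma 4.1** *For $(v,\lambda)$ in a bounded subset of the graph of $\partial\Psi$,*
$$\mathrm{dist}(v,Z)^2+\mathrm{dist}(\lambda,\mathcal C)^2\lesssim\langle\lambda-\hat\lambda,v-v^*\rangle.$$

*Proof* It suffices to consider one block function $\psi$, for which we keep the same notation. The right side is at least
$$\mathcal B(v):=\psi(v)-\psi(v^*)-\langle\hat\lambda,v-v^*\rangle,$$
and $Z=\{\mathcal B=0\}$. We claim that $\mathrm{dist}(v,Z)^2\lesssim\mathcal B(v)$ on bounded sets. A logarithmic block is strongly convex on bounded sets. For the other scalar blocks, $\mathcal B$ is a nonnegative linear function on $[0,\infty)$. For a norm block with $\|\hat\lambda\|<1$, we have $\mathcal B(v)\ge(1-\|\hat\lambda\|)\|v\|$. For a norm block with $\|\hat\lambda\|=1$, we have $Z=\mathbb R_+\hat\lambda$ and $\big\|v-\|v\|\hat\lambda\big\|^2=2\|v\|\mathcal B(v)$. This proves the claim.

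If the factor of $\mathcal C$ is a half-line or a disc, it contains every subgradient of $\psi$. Otherwise $\psi$ is smooth near $v^*$. For small $\xi$, two subgradient inequalities then give
$$\langle\hat\lambda,\xi\rangle+C\|\xi\|^2\ge\psi(v^*+\xi)-\psi(v^*)\ge\langle\hat\lambda,v-v^*\rangle+\langle\lambda,v^*+\xi-v\rangle.$$
Taking $\xi$ to be a small fixed positive multiple of $\lambda-\hat\lambda$ gives $\|\lambda-\hat\lambda\|^2\lesssim\langle\lambda-\hat\lambda,v-v^*\rangle$. □

We can now determine the order of the penalty error. Deriving an upper rate from an inequality such as Lemma 3.2 is familiar from regularization theory; see, e.g., [5]. Lemma 3.3 supplies the matching lower bound.

**Theorem 4.1** *Let $\beta_j=\omega_j\beta$, let $d$ be the depth, and let $f_\beta$ be the image component of any minimizer of (1.3). As $\beta\to\infty$,*
$$\mathrm{dist}(f_\beta,X^*)\lesssim\beta^{-\theta_d}.$$
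*If $d\ge1$, then also $\mathrm{dist}(f_\beta,X^*)\gtrsim\beta^{-\theta_d}$.*

*Proof* Write $\nu:=2^d$ and $\theta:=\theta_d$, so that $1+\theta/\nu=2\theta$. A minimizer $(v,f_\beta)$ satisfies, for some $\lambda$,
$$v=Hf_\beta+b-\varepsilon W\lambda,\qquad\lambda\in\partial\Psi(v),\qquad H^T\lambda=0.$$
By monotonicity of $\partial\Psi$,
$$0\le\Gamma:=\langle\lambda-\hat\lambda,v-v^*\rangle=\varepsilon\langle W\lambda,\hat\lambda-\lambda\rangle\le\varepsilon\,\ell(\lambda-\hat\lambda).\tag{4.2}$$
Thus $\|\lambda\|_W\le\|\hat\lambda\|_W$ and $\Gamma\lesssim\varepsilon$. Since $\Psi(v)\le\mathcal Q(v^*,f^*)=\Psi(v^*)$, the components $u$ and $w$ stay bounded. So do $Af_\beta$ and $Df_\beta$, and hence $f_\beta$ and $v$.

Put $\tau:=\varepsilon+\sqrt\Gamma$, which tends to zero. Lemma 4.1 and (4.1) give $\mathrm{dist}(f_\beta,X^*)\lesssim\tau$ and $\mathrm{dist}(\lambda,\mathcal C)\lesssim\tau$. Applying Lemma 3.2 to the projection of $\lambda$ onto $\mathcal C$, we get $\ell(\lambda-\hat\lambda)\lesssim\tau^{1/\nu}$. By (4.2), $\tau^2\lesssim\varepsilon^2+\varepsilon\tau^{1/\nu}\lesssim\varepsilon\tau^{1/\nu}$. Therefore $\tau\lesssim\varepsilon^\theta$, which proves the upper bound. It also follows that
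$$\|\lambda\|_W^2\ge\|\hat\lambda\|_W^2-2\ell(\lambda-\hat\lambda)\ge\|\hat\lambda\|_W^2-C_1\varepsilon^{\theta/\nu}\tag{4.3}$$
for a constant $C_1>0$.

Now let $d\ge1$, and let $\bar f$ be the point of $X^*$ nearest to $f_\beta$. By (3.1), the point $\lambda(t)$ of Lemma 3.3 lies in $\partial\Psi(H\bar f+b)$. Monotonicity gives
$$\langle\lambda-\lambda(t),\,H(f_\beta-\bar f)-\varepsilon W\lambda\rangle\ge0,$$
and hence
$$\frac\varepsilon2\big(\|\lambda\|_W^2-\|\lambda(t)\|_W^2\big)\le\varepsilon\langle W\lambda,\lambda-\lambda(t)\rangle\le\|H^T\lambda(t)\|\,\|f_\beta-\bar f\|.$$
Take $t=(2C_1/c_1)\varepsilon^{\theta/\nu}$. Lemma 3.3 and (4.3) yield $\varepsilon^{1+\theta/\nu}\lesssim\varepsilon^\theta\|f_\beta-\bar f\|$, which is the lower bound. □

**Theorem 4.2** *If $A$ is invertible, then the depth is zero for Lebesgue almost every $g\in(0,\infty)^n$.*

*Proof* Let $\Theta(f):=\delta_{\mathbb R^n_+}(f)+\sum_i\|D_if\|$. Put $\xi:=-A^T\hat q\in\partial\Theta(f^*)$ and $\eta:=f^*+\xi$. Then $f^*=\mathrm{Prox}_\Theta(\eta)$ and
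$$g_i=(Af^*+c\mathbf e)_i\,\big(1+\alpha^{-1}(A^{-T}\xi)_i\big).$$
Thus $g$ is a locally Lipschitz function of $\eta\in\mathbb R^n$, and such functions preserve null sets. Proposition 2.2, applied to $\Theta+\frac12\|\cdot\|^2$, shows that $\xi\in\mathrm{ri}\,\partial\Theta(f^*)$ for almost every $g$. Linear images commute with relative interiors. Hence some dual solution has $\|p_i\|<1$ at all flat pixels, and Lemma 3.1 gives $d=0$. □

## 5 Results for Poisson Data

Fix $k\ge1$. We construct a pattern of $O(k)$ bounded integer counts that forces $d\ge k$ wherever it occurs. The construction takes place in $\mathbb Z^2$, inside a square of side $O(k)$. The periodic grid is assumed large enough that nothing wraps around.

### 5.1 A Chain of Cells

We use the skew coordinates $[\zeta,y]:=(2y+\zeta,y)$. The stencil of $[\zeta,y]$ consists of $[\zeta,y]$, $[\zeta+1,y]$ and $[\zeta-2,y+1]$. Let $m:=k+7$ and $L:=10m-14$. Let $\Omega$ be the union of the stencils of the pixels in
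$$B:=\{[\zeta,y]:0\le\zeta\le9,\ 0\le y\le L\}\cup\{[\zeta,y]:10\le\zeta\le14,\ 3m-13\le y\le L\}.$$
The set $P$ is obtained from $\Omega$ by removing the $15m-16$ *holes*
$$[4,y]\ \ (2\le y\le L-2),\qquad[3,L-1],\qquad[11,y]\ \ (3m\le y<8m).$$

A hole $[\zeta,y]$ lies in the stencils of $[\zeta,y]$, $[\zeta-1,y]$ and $[\zeta+2,y-1]$. These three pixels belong to $B$, and no stencil contains two holes. Deleting these pixels from $B$, for every hole, leaves the set $\mathcal F$ of all pixels whose stencils lie in $P$.

For $1\le j\le k$, let the *cell* $R_j$ be the union of the stencils of $[0,L-j]$ and $[1,L-j]$. It has five pixels. Let $R_0$ be the rest of $P$. Put $J_j:=[2,L-j-1]$ for $0\le j\le k$. Then $J_0\notin\mathcal F$ and $J_1,\dots,J_k\in\mathcal F$. The other pixels of $\mathcal F$ are called *free*. Define a field $\bar p$ by
$$\bar p_i:=\frac{D_i1_P}{\|D_i1_P\|}\ \text{ if }D_i1_P\ne0,\qquad\bar p_{J_j}:=(0,-1)\ \ (1\le j\le k),\qquad\bar p_i:=0\ \text{ otherwise}.$$

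**Lemma 5.1** *Every free stencil lies in one cell, and each cell is spanned by a tree of edges of its free stencils. With $\rho:=(6+\sqrt2)/10$,*
$$\sum_{i\in R_j}(D^T\bar p)_i=\rho\,|R_j|,\qquad 0\le j\le k.\tag{5.1}$$

*Proof* Let $j\ge1$ and $y=L-j$. The pixels with $D_i1_{R_j}\ne0$ are as follows.

| $i$ | $D_i1_{R_j}$ | $\bar p_i$ | inner product |
|---|---|---|---|
| $[2,y-1]=J_j$ | $(0,1)$ | $(0,-1)$ | $-1$ |
| $[3,y-1]$ | $(0,1)$ | $(-1,0)$ | $0$ |
| $[4,y-1]$ | $(0,1)$ | $(1,1)/\sqrt2$ | $1/\sqrt2$ |
| $[-1,y]$ | $(1,0)$ | $(0,-1)$ | $0$ |
| $[2,y]=J_{j-1}$ | $(-1,-1)$ | $(0,-1)$, or $(-1,0)$ if $j=1$ | $1$ |
| $[-3,y+1]$ | $(1,0)$ | $(1,0)$ | $1$ |
| $[-2,y+1]$ | $(0,-1)$ | $(0,-1)$ | $1$ |
| $[-1,y+1]$ | $(-1,-1)$ | $(0,-1)$ | $1$ |

The sum is $3+1/\sqrt2=5\rho$, which proves (5.1) for $j\ge1$.

For $j=0$ it now suffices to show that $\sum_i\|D_i1_P\|=\rho|P|$. Counting by rows gives
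$$|\Omega|=13(3m-13)+18\cdot7m-2+15=165m-156,$$
so $|P|=10(15m-14)$. The set $\Omega$ meets $L+2$ rows, $2L+16$ columns and $3L+16$ lines $x+y=\text{const}$, each in an interval. A stencil on which $1_\Omega$ is not constant has exactly two of its three sides cut, so there are $6L+34$ such stencils. The $6L+32$ of them whose diagonal side is cut contribute $1$ to the TV. The other two contribute $\sqrt2$. Each hole adds $2+\sqrt2$. The total is $(6+\sqrt2)(15m-14)$, as required.

In the table, only $J_j$ and $J_{j-1}$ can belong to $\mathcal F$. Hence every free stencil lies in one cell. The cells $R_1,\dots,R_k$ are clearly connected, so it remains to treat $R_0$.

The free stencils cover $P$. Indeed, a point of $P$ on a deleted stencil, or on the stencil of some $J_j$, also lies on the stencil of a free pixel with $\zeta\in\{0,1,5,7,8,9,12,14\}$. The only exception is $[4,L-1]$, which is itself free.

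The stencil of $[\zeta,y]$ meets those of $[\zeta+1,y]$, $[\zeta-2,y+1]$ and $[\zeta-3,y+1]$. Thus the pixels of $B$ with $\zeta=7,8,9$, all of which are free, form a connected spine. Every maximal horizontal run of free pixels of $R_0$ that misses the spine contains a pixel with $\zeta\in\{0,5,12,14\}$. These runs are joined to the spine by the links
$$[5,y]\sim[7,y-1],\quad[12,y]\sim[9,y+1],\quad[14,y]\sim[12,y+1],\quad[0,y]\sim[2,y-1],$$
where the last link leads down to the complete row $y=0$. □

Let $h$ be a field supported on $\mathcal F$, so that $h_{J_0}=0$. By the table, $D^Th$ has zero sum on every cell if and only if
$$h_{J_j}^{(2)}=h^{(1)}_{J_{j-1}}+h^{(2)}_{J_{j-1}},\qquad1\le j\le k,\tag{5.2}$$
where superscripts denote entries. Hence (5.2) is necessary for $D^Th=0$. Conversely, by using the spanning trees, any values on $J_1,\dots,J_k$ that satisfy (5.2) extend to a field on $\mathcal F$ with $D^Th=0$.

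### 5.2 Integer Counts

Let $\alpha>4$. Choose an integer $M$, independent of $k$, such that $\kappa:=M/(\alpha+\rho)$ satisfies $\kappa\ge3$ and $\kappa\alpha>c$. Let $\mathcal F_0$ be the set of free pixels of $R_0$. For a field $\pi$, let $\pi|_0$ be its restriction to $\mathcal F_0$, extended by zero. Let $\chi$ be the field equal to $(1,0)$ at $J_k$ and zero elsewhere. Define
$$\Phi_\pi(t):=\min\big\{\|p\|^2:\ p\text{ supported on }\mathcal F_0,\ \|p_i\|\le1,\ D^Tp=D^T(\pi|_0+t\chi)\big\},$$
with the value $+\infty$ if the constraints are inconsistent.

**Lemma 5.2** *There is a field $\pi$, equal to $\bar p$ outside the free pixels, such that:*

1. *$\|\pi_i\|<1$ at every free pixel;*
2. *$G_i:=\kappa(\alpha+(D^T\pi)_i)$ is an integer for every $i\in P$;*
3. *$t=0$ does not minimize $\Phi_\pi$.*

*Proof* By (5.1), the function $\kappa(\alpha+D^T\bar p)-M$ has zero sum on each cell. On $P$ it therefore equals $D^T\xi$ for a field $\xi$ supported on the spanning trees. Round each entry of $\xi$ to a nearest integer, obtaining $\xi'$.

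Both ends of the horizontal edge of $J_k$ lie in $R_0$. Hence $D^T\chi=D^T\chi'$ for a field $\chi'$ with entries in $\{0,\pm1\}$, supported on a path in the tree of $R_0$. For $\sigma\in\{0,1\}$, put
$$\pi^\sigma:=\bar p+(\xi'-\xi+\sigma\chi')/\kappa.$$
At free pixels its entries are at most $1/2$ in absolute value, which gives property 1. On $P$ we have $G=M+D^T(\xi'+\sigma\chi')$, which gives property 2.

The function $\Phi_{\pi^0}$ is strictly convex on its domain, since distinct values of $t$ have distinct minimizing fields. It is finite at $0$ and $1/\kappa$, and $\Phi_{\pi^1}(t)=\Phi_{\pi^0}(t+1/\kappa)$. So property 3 holds for at least one $\sigma$. □

Let $r$ be the largest maximum norm of a point of $V$, so that $r=0$ in setting (A). Let $P_t$ denote the set of pixels within maximum-norm distance $t$ of $P$.

**Lemma 5.3** *Assume (A) or (B). There are $U>0$ and an integer array $g^\circ\ge0$ with support $P+V$, bounded independently of $k$, with the following property. If $g=g^\circ$ on $P_{3r+1}$, then every minimizer of (1.2) equals $U1_P$ on $P_{2r+1}$, and every dual solution satisfies $D^Tp=D^T\pi$ on $P$. If $g=g^\circ$ everywhere, then some dual solution has $p=\pi$.*

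*Proof* We first find $g^\circ$, $U$ and $q\in\alpha\,\partial\varphi(UA1_P+c\mathbf e)$, for the data $g^\circ$, such that
$$A^Tq=-D^T\pi\ \text{ on }P,\qquad A^Tq>4\ \text{ off }P.\tag{5.3}$$
Note that $0<\kappa(\alpha-4)\le G_i\le\kappa(\alpha+4)$.

*Setting (A).* Take $g^\circ:=G$ on $P$ and zero elsewhere, $U:=\kappa\alpha-c$, and $q_i:=\alpha-g^\circ_i/\kappa$.

*Setting (B).* Extend $G$ outside $P$ by the integer $\lceil\kappa(\alpha-4)\rceil-1$. Then $|G_i-M|\le6\kappa\le6M/\alpha$ everywhere. We solve
$$\sum_{j\in V}a_j\eta_{i+j}=G_i-M\tag{5.4}$$
for all $i$ in the strip $|\zeta|\le15+6r$, which contains $P_{2r}$.

The function $\zeta=x-2y$ has a unique maximizer $j^\circ$ on the rectangle $V$. Set $\eta=0$ outside the translate of the strip by $j^\circ$. Equation (5.4) then determines $\eta_{i+j^\circ}$ layer by layer, in increasing order of $\zeta(i)$. There are $31+12r$ layers, whatever the value of $k$. Hence $|\eta_i|\le C_aM/\alpha$, and the $\eta_i$ have a common denominator. Both $C_a$ and this denominator depend only on the kernel.

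Put $\alpha_0:=\max\{4,C_a\}$. Then $\gamma_i:=M+\eta_i$ lies in $(0,2M)$. For a suitable positive integer $\Lambda$, depending only on the kernel,
$$g^\circ_i:=\Lambda\gamma_i(A1_P)_i$$
is an integer for all $i$. Take $U:=\Lambda\kappa\alpha$, and let $q_i:=\alpha-\gamma_i/\kappa$ on $P+V$ and $q_i:=\alpha$ elsewhere. On $P$ we get $A^Tq=\alpha-G/\kappa=-D^T\pi$. On $P_{2r}\setminus P$ we get $A^Tq\ge\alpha-G/\kappa>4$, because $\gamma>0$. Elsewhere $A^Tq=\alpha$. This proves (5.3).

In both settings, $s:=-A^Tq-D^T\pi$ is zero on $P$ and negative off $P$. So $(q,s,\pi)$ certifies that $U1_P$ is a minimizer for $g^\circ$. It is then a subgradient of $\Psi$ at $Hf+b$ for every minimizer $f$. Consequently $f$ vanishes off $P$, and $Af=UA1_P$ on $P+V$ by strict convexity. Convolution is injective on finitely supported arrays, so $f=U1_P$.

Now suppose only that $g=g^\circ$ on $P_{3r+1}$. For $i\in P_{2r+1}\setminus P_{2r}$, all counts on $i+V$ vanish. Lowering $f_i$ to zero reduces the fidelity term by $\alpha f_i$ and raises the TV by at most $4f_i$. Hence every minimizer vanishes on $P_{2r+1}\setminus P_{2r}$.

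For images vanishing there, $F$ is the sum of a function of $f|_{P_{2r}}$ and a function of the remaining values. The first function is the same as for $g^\circ$. Thus every minimizer equals $U1_P$ on $P_{2r+1}$. This determines $q$ on $P+V$ and forces $s=0$ on $P$, so $D^Tp=D^T\pi$ on $P$. □

Lemmas 5.1–5.3 show that every positive depth occurs for integer data.

**Theorem 5.1** *Assume (A) or (B), and let $\omega_1,\omega_2,\omega_3>0$ be arbitrary. If $g=g^\circ$ on $P_{3r+1}$, then $d\ge k$. If $g=g^\circ$ everywhere, then $d=k$.*

*Proof* The variables $p_i$, $i\in\mathcal F$, enter only the equations of $H^T\lambda=0$ indexed by $P$. By Lemma 5.3, all other variables in these equations belong to one-point factors of $\mathcal C$. So $Y$ splits as a product. One factor consists of the fields on $\mathcal F$ with $\|p_i\|\le1$ and $D^Tp=D^T(\pi|_{\mathcal F})$. This factor contains $\pi|_{\mathcal F}$, so by Lemma 3.1(a) no free pixel belongs to any $S_j$.

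The field $(\hat p-\pi)|_{\mathcal F}$ satisfies (5.2). If it vanishes at $J_{j-1}$, then $\hat p_{J_j}$ has second entry $-1$, and hence equals $(0,-1)$. By induction, $\hat p_{J_j}=(0,-1)$ for $1\le j\le k$.

We claim that
$$S_j\cap\mathcal F=\{J_1,\dots,J_j\},\qquad0\le j\le k.\tag{5.5}$$
Assume this for $j-1$. If $h\in K_j$, then $h_{J_{j-1}}=0$, so $h_{J_j}^{(2)}=0$ by (5.2). Thus $J_j\in S_j$.

To exclude the later pixels, prescribe $h_{J_l}=0$ for $l<j$, $h_{J_j}=(1,0)$, and $h_{J_l}=(0,1)$ for $l>j$. These values satisfy (5.2), so they extend to a field on $\mathcal F$ with $D^Th=0$. Add a large multiple of $(\pi-\hat p)|_{\mathcal F}$. This does not change the values at the $J_l$, and it makes $\langle\hat p_i,h_i\rangle<0$ at all free pixels in $S$. The resulting field, with all other blocks zero, lies in $K_j$. It shows that $J_l\notin S_j$ for $l>j$, which proves (5.5).

Since the values at the $J_j$ are forced, $\hat p|_0$ is the minimizer defining $\Phi_\pi(0)$. By Lemma 5.2, there are $t$ and a field $p$, feasible for $\Phi_\pi(t)$, with $\|p\|<\|\hat p|_0\|$. Put
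$$h:=p-\hat p|_0-t\chi,$$
again with all other blocks zero. Then $D^Th=0$. Also $h\in T$, because $\|p_i\|\le1$ and $(1,0)$ is orthogonal to $\hat p_{J_k}$. By (5.5), $h$ vanishes on $S_{k-1}$, so $h\in K_k$. Finally,
$$\ell(h)=\omega_2^{-1}\big(\|\hat p|_0\|^2-\langle\hat p|_0,p\rangle\big)>0.$$
Hence $d\ge k$.

If $g=g^\circ$ everywhere, the dual solution with $p=\pi$ has $\|p_i\|<1$ at all flat pixels other than $J_1,\dots,J_k$. Lemma 3.1 gives $S_{k+1}=S_k$ and $d\le k$. □

**Remark 5.1** The construction needs one exact balance equation for each cell. By (5.1), all cells have the same ratio of flux to area. In setting (A) the equations therefore say that all cells have the same mean count. This condition does not involve $\alpha$. It has probability zero for data with a density and positive probability for Poisson data.

### 5.3 Random Images

**Theorem 5.2** *Fix $0<\mu_-\le\mu_+<\infty$, and fix $\alpha$, $c$ and the kernel. Let the $g_i$ be independent Poisson variables with arbitrary means in $[\mu_-,\mu_+]$.*

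*(a) Under (A) or (B), there is $c_2>0$ such that, for all large $n$,*
$$\mathbb P(d\ge c_2\log n)\ge1-e^{-\sqrt n}.$$
*On this event, $\mathrm{dist}(f_\beta,X^*)$ has exact order $\beta^{-\theta_d}$ as $\beta\to\infty$, and*
$$\tfrac12<\theta_d\le\tfrac12+n^{-c_2\log2}.$$

*(b) If $A=I$ and $\alpha$ exceeds a constant depending only on $\mu_+$, then there is $C_2$ such that $\mathbb P(d\le C_2\log n)\to1$.*

*Proof* (a) The pattern of Theorem 5.1 prescribes $O(k)$ bounded counts in a square of side $O(k)$. It therefore occurs at a given position with probability at least $e^{-Ck}$, where $C$ is independent of $k$ and $n$.

Take $k=\lceil c_2\log n\rceil$ with $c_2=1/(4C)$. For large $n$, the probability at each position is at least $n^{-1/3}$. The grid contains at least a constant times $n/\log^2n$ disjoint squares of the required size. By independence, the probability that the pattern occurs in none of them is at most $e^{-\sqrt n}$ for large $n$. The assertions follow from Theorems 5.1 and 4.1, since $\theta_d-\frac12=1/(2^{d+2}-2)$.

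(b) Let $\alpha>4$. Call a pixel $i$ *tight* if neither $\hat q_i$ nor $\hat s_i$ is interior to a half-line factor of $\mathcal C$. If $i$ is not tight, the $i$th equation of $H^Th=0$ contains a scalar that is unrestricted in $T$ and occurs in no other equation. That equation then places no restriction on the field part of $h$.

Link two tight pixels if they lie in a common flat stencil, and call the connected components *clusters*. The recursion for the sets $S_j$ runs separately on the flat stencils meeting each cluster. Flat stencils meeting no cluster never enter $S_j$. A cluster of size $t$ meets at most $3t$ stencils, so its recursion is stationary after $3t$ steps. By Lemma 3.1(b), $d$ is at most three times the largest cluster size.

At a tight pixel, $\hat s_i=0$ and $|\hat q_i|=|(D^T\hat p)_i|\le4<\alpha$. Hence $g_i\ge1$ and $|g_i/u_i^*-1|\le4/\alpha$. Since $u^*$ is constant on a cluster, all its counts lie in $[l,\vartheta l]$, where $l\ge1$ is the least of them and $\vartheta:=(\alpha+4)/(\alpha-4)$.

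Choose $l_0$ with $\mathbb P(\mathrm{Poisson}(\mu_+)\ge l_0)\le1/e$, and let $\alpha$ be so large that $(\vartheta-1)l_0<1$. Then
$$\mathbb P(l\le g_i\le\vartheta l)\le1/e\qquad\text{for all integers }l\ge1.$$
Indeed, for $l>l_0$ this follows from the choice of $l_0$. For $l\le l_0$ the interval contains only the integer $l$, and $\mathbb P(g_i=l)\le e^{-l}l^l/l!\le1/e$.

Clusters are connected in the triangular lattice formed by the sides of the stencils. Fix $i$ and condition on $g_i=l$. Since $1/e<1/2$, Proposition 2.3 shows that $i$ has the least count in a cluster of size at least $t$ with probability exponentially small in $t$. The bound is uniform in $l$, and periodicity plays no role for $t<N/3$. A union bound over $i$, with $t$ a large multiple of $\log n$, completes the proof. □

## 6 Concluding Remarks

For proportional penalty parameters, the error of the approximation (1.3) is either $O(1/\beta)$ or has one of the exact orders $\beta^{-2/3},\beta^{-4/7},\beta^{-8/15},\dots$. With an invertible blur, almost all positive real data fall under the first case. In settings (A) and (B), large Poisson images with means bounded away from $0$ and $\infty$ do not, and their exponent tends to $1/2$ in probability. Thus nondegeneracy assumptions that hold for almost all data can fail with high probability under the noise model for which (1.2) was designed.

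The results are asymptotic. The image is fixed while $\beta\to\infty$, and the constants depend on it. Our patterns are large and $\alpha_0$ is not optimized, so Theorem 5.2 makes no quantitative prediction for images of the sizes tested in [15]. Theorem 4.1 covers a nontrivial blur together with a positive background, but whether Theorem 5.2(a) extends to that combination remains open.
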